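# On the Exact Cost of Binarizing Quantized Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary weights are the cheapest form of quantization, and usually the least accurate. We ask how many weights in $\{-1,+1\}$ are needed to remove the accuracy gap entirely, that is, to compute the same function as a given network with $b$-bit weights. We show that every $b$-bit ReLU network with $L$ layers of width $n$ is computed exactly by a fully connected binary network with $(1+o(1))\,bLn^2$ weights as $b,n\to\infty$. No zero weights, biases or per-channel scales are used. We then determine the second-order term for a single layer. At every sufficiently large fixed depth, the optimal cost is $b+(2+o(1))\sqrt b$ binary weights per original weight, where first $n\to\infty$ and then $b\to\infty$. With only one hidden layer, the cost is at least $2b-o(1)$. These two lower bounds exceed what counting bits can give. They hold for almost all nonsingular layers, even when biases and floating-point scales are free.

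## 1 INTRODUCTION

### 1.1 Trading Precision for Parameters

Algorithms such as BinaryConnect (Courbariaux et al., 2015) and `ASkewSGD` (Leconte et al., 2023) search for a network whose weights lie on a fixed grid. However well they converge, they cannot do better than the best network on that grid. Wong and Wai (2024) met this limit while studying the convergence of such algorithms. Their binary network could not form the decision boundary of a two-moons task, and widening its hidden layer did not help. They suggested adding layers, and closed by asking how many bits are needed to preserve accuracy and what over-parameterization can contribute.

We take the strictest reading of this question. A network with $b$-bit weights is given, and a binary network must produce the same output on every input. The two networks then have the same loss on every data set. Only memory remains to be compared.

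### 1.2 Lossless Binarization: Obstacles and Possibilities

An $n\times n$ layer with $b$-bit weights holds $bn^2$ bits, so one might hope to replace it by about $bn^2$ binary weights. There are two obstacles. A fully connected binary layer has neither zero weights nor large ones, so even copying or doubling a vector uses many weights. Moreover, the product of two unstructured sign matrices has entries of order $\sqrt n$, which take far more values than the grid allows.

Some weights must therefore be spent on arithmetic rather than on storing the layer. We determine how many, at bounded depth and including the constant.

### 1.3 Contributions

- We give an explicit algorithm that converts any $b$-bit ReLU network into a binary network computing the same function, with memory ratio tending to one (Theorem 3). Earlier exact conversions lose a constant or polylogarithmic factor.
- We prove that at bounded depth the optimal overhead for one layer is $(2+o(1))\sqrt b$ bits per weight (Theorem 1). To our knowledge, this is the first lower bound for the problem that goes beyond counting.
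- We prove that a single hidden layer wastes asymptotically at least half of its weights (Theorem 2(b)). Additional layers are therefore necessary for a memory ratio of one.

## 2 RELATED WORKS

### 2.1 Simulating High Precision by Low Precision

Ding et al. (2019) replace each weight by a small quantized subnetwork. Sreenivasan et al. (2021) represent integer networks exactly by pruning binary networks that are polylogarithmically wider and deeper. Güntürk and Li (2021) approximate smooth functions by networks whose nonzero weights take two values, and Soltanalian (2026) studies when low-bit residual computation can replace precision.

The closest result is the depth-precision tradeoff of Ou et al. (2024). They convert high-precision networks into functionally equivalent, deeper, low-precision networks, preserving memory up to a constant factor. Their alphabets contain zero. We use only $\pm1$, reduce the factor to one, and find the next term.

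### 2.2 Binary Factorizations and Circuit Synthesis

Sums of scaled sign matrices (Lin et al., 2017) and products of two scaled sign matrices (Boža and Macko, 2025) are used for approximate compression. Theorem 2(b) limits the second format when it must be exact.

Constructions in which one dominant part stores the data and the rest is negligible go back to Lupanov (1956); see Pippenger (1979) for integer matrices. We generate powers of two by the inclusion-exclusion idea behind the coin-weighing matrices of Lindström (1965).

### 2.3 Anti-Concentration

Following Chakrabarti and Regev (2012), Rao and Yehudayoff (2022) showed that the inner product of independent vectors, drawn from two large subsets of the cube, rarely takes any fixed value. Our Lemma 3 adapts their proof to larger alphabets and arbitrary coefficients. We also use the Fourier-analytic splitting into groups of Halász (1977), and a weighted form of the order shattering of Anstee et al. (2002). All the versions that we need are proved below.

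## 3 PRELIMINARIES

### 3.1 Formalization of the Binarization Problem

Logarithms are in base two, and $\sigma(u)=\max(u,0)$ acts coordinate-wise. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix. A *sign matrix* has all entries in $\{\pm1\}$. Constants in $O(\cdot)$ are absolute. The quantization levels and the quantized layers are

$$\mathcal Q_b=\{-2^{b-1},\dots,2^{b-1}-1\},\qquad \mathcal T=\mathcal Q_b^{\,n\times n}.$$

A *$b$-bit network* with $L$ layers of width $n$ is a map $x\mapsto W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$ with all $W_l\in\mathcal T$. Biases can be included through a constant coordinate.

**Definition 1.** A *binary network* of depth $k$ is a map

$$x\mapsto\lambda A_k\,\sigma(A_{k-1}\cdots\sigma(A_1x)),\qquad A_j\in\{\pm1\}^{n_j\times n_{j-1}},\quad\lambda>0.$$

Its *size* is $\sum_j n_jn_{j-1}$. Its *architecture* consists of the widths $n_j$ and the number $\lambda$.

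**Definition 2.** $S_k(n,b)$ is the least $S$ such that, for every $W\in\mathcal T$, some binary network of depth at most $k$ and size at most $S$ equals $x\mapsto Wx$ on $\mathbb R^n$.

Our lower bounds hold in a more generous model.

**Definition 3.** Fix a set $\mathcal D$ of at most $2^{\sqrt n}$ nonzero rationals. In a *scaled binary network*, each input, hidden and output neuron also has a multiplier from $\mathcal D$, and each hidden and output neuron has an arbitrary real bias. The output multipliers replace $\lambda$. Multipliers and biases do not count towards the size.

For large $n$, the set $\mathcal D$ may contain all nonzero numbers of any fixed floating-point format.

### 3.2 From Networks to Products of Sign Matrices

**Lemma 1.** Suppose that a scaled binary network of depth $k$ and size $S$ agrees with $x\mapsto Wx$ on a non-empty open set, where $W$ is nonsingular. Then

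$$W=D_kA_kD_{k-1}\cdots D_1A_1D_0, \tag{1}$$

where the $D_j$ are diagonal with diagonal entries in $\mathcal D$, and the $A_j$ are sign matrices with at most $S$ entries in total. All dimensions lie between $n$ and $S/n$.

*Proof.* Proceeding layer by layer, shrink the open set until each hidden neuron is either positive throughout or zero throughout. Delete the zero neurons and differentiate to obtain (1). Every dimension is at least $\operatorname{rank}W=n$, and hence at most $S/n$. □

The lemma also applies to the target $\sigma(Wx)$, which equals $Wx$ on a non-empty open set.

We call the depth, the dimensions and the diagonal matrices in (1) its *shape*. For fixed $b$ and $k$ and for $S\le3bn^2$, there are $2^{o(n^2)}$ shapes.

An affine subspace of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^{bd}$ points of $\mathcal Q_b^n$. In particular, at least a fraction $\prod_{i\ge1}(1-2^{-bi})>1/4$ of the $2^{bn^2}$ matrices in $\mathcal T$ are nonsingular.

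## 4 THE OPTIMAL COST OF LOSSLESS BINARIZATION

We now state the main result.

**Theorem 1.** There is an absolute constant $k_0$ with the following property. For every $k\ge k_0$ and $\delta\in(0,1)$, all $b\ge b_0(k,\delta)$ and all $n\ge n_0(k,\delta,b)$,

$$\big(b+(2-\delta)\sqrt b\,\big)n^2\;\le\;S_k(n,b)\;\le\;\big(b+(2+\delta)\sqrt b\,\big)n^2 .$$

The upper bound is Theorem 3(a) in the next section. The lower bound holds in the following stronger form.

**Theorem 2.** Fix $\delta\in(0,1)$. Say that a network *represents* $W$ if it agrees with $x\mapsto Wx$ on some non-empty open set.

(a) Let $k\ge1$, $b\ge b_0(k,\delta)$ and $n\ge n_0(k,\delta,b)$. Scaled binary networks of depth at most $k$ and size at most $(b+(2-\delta)\sqrt b)n^2$ together represent at most $2^{(b-1/2)n^2}$ nonsingular matrices in $\mathcal T$.

(b) Let $b\ge1$ and $n\ge n_0(\delta,b)$. Scaled binary networks with one hidden layer and size at most $(2-\delta)bn^2$ together represent at most $2^{(1-\delta/4)bn^2}$ nonsingular matrices in $\mathcal T$.

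To deduce the lower bound in Theorem 1, suppose that a binary network of size at most $3bn^2$ represents a nonsingular $W\in\mathcal T$. By the proof of Lemma 1, $W/\lambda$ is an integer matrix with entries bounded by $(3bn)^k$. Thus $\lambda$ is one of polynomially many rationals. Put these and $1$ into $\mathcal D$ and apply (a).

The proof of Theorem 2 is deferred to Appendices A and B. Its main idea is as follows. A nearly optimal network of bounded depth contains a large matrix, say of dimensions $m'\times m$, whose entries are almost unconstrained. We show that the $m$ linear forms entering this matrix must then satisfy a great many bounded integer relations. Producing such forms uses up about $n$ bits per neuron. The same holds on the output side, so about $n(m+m')$ bits are lost. If $mm'\approx bn^2$, this loss is at least about $2\sqrt b\,n^2$. A final argument shows that spreading the data over several large matrices does not reduce the loss.

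## 5 DERIVATION OF THE BINARIZATION ALGORITHM

We store all bit planes of $W$ as blocks of one nearly square sign matrix. Each block needs its own power of two, and we split that power between the block's row and its column. The next lemma supplies these powers without using large weights.

**Lemma 2.** Let $\beta\ge1$ and $n\ge8^\beta$. There are $r\le3n$, a matrix $M\in\{0,\pm1\}^{n\times r}$ and sign matrices $C_0,\dots,C_{\beta-1}\in\{\pm1\}^{r\times n}$ such that $MC_e=2^{e+1}I$ for every $e$. For fixed $\beta$, we have $r/n\to1$ as $n\to\infty$.

Let $\beta=g_1g_2$, and let $V$ be an $n\times n$ matrix with entries in $\{0,\dots,2^\beta-1\}$. Binary expansion gives sign matrices $B_{ji}$ with

$$2V-(2^\beta-1)J=\sum_{i=0}^{g_1-1}\sum_{j=0}^{g_2-1}2^{\,i+g_1j}B_{ji}.$$

Let $B=(B_{ji})$ be the resulting $g_2n\times g_1n$ block matrix, and put

$$C^{\rm in}=[C_0,C_1,\dots,C_{g_1-1}]^\top,\qquad C^{\rm out}=[C_0,C_{g_1},\dots,C_{g_1(g_2-1)}].$$

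Lemma 2 gives

$$M\,\big(C^{\rm out}BC^{\rm in}\big)\,M^\top=8V-4(2^\beta-1)J. \tag{2}$$

The three sign matrices in parentheses have $g_1g_2n^2+(g_1+g_2)rn$ entries. For $g_1\approx g_2\approx\sqrt b$, this is the cost in Theorem 1. Everything else will need only $O(n^2)$ weights.

**Algorithm 1** Lossless Binarization of One Layer

1. Set $g=\lceil\sqrt b\rceil$, $a=\lfloor\sqrt{g^2-b}\rfloor$, $g_1=g+a$ and $g_2=g-a$.
2. Form $B$ from $V=W+2^{b-1}J$, and form $M$, $C^{\rm in}$ and $C^{\rm out}$.
3. Compute $M^\top x$ and $\mathbf 1^\top x$ with binary layers of width $O(n)$.
4. Append $C^{\rm in}$, $B$ and $C^{\rm out}$, with offsets that keep all pre-activations non-negative.
5. Remove the offsets, apply $M$, and correct by a multiple of $\mathbf 1^\top x$ according to (2).

When $b$ is large compared with $\log n$, we process the bits in several rounds.

**Theorem 3.**

(a) For every $b$ and all $n\ge n_0(b)$, a single binary architecture of depth at most $k_0$ and size $(b+2\sqrt b+O(b^{1/4}))n^2$ computes $x\mapsto Wx$ on $\mathbb R^n$ for every $W\in\mathcal T$.

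(b) For all $n\ge8$ and $b,L\ge1$, a single binary architecture of depth $O(L+Lb/\log n)$ and size

$$\Big(b+O\big(\sqrt b+b/\sqrt{\log n}\big)\Big)Ln^2$$

computes every $b$-bit network with $L$ layers of width $n$ on $\mathbb R^n$. The weights can be found in polynomial time.

(c) For $b\ge2$, every binary architecture that computes all these networks has size at least $(1-O(\log n/n))\,Ln^2\log(2^b-1)$.

Lemma 2 and Theorem 3 are proved in Appendix C.

Part (b) has a direct consequence for training. For every loss and data distribution, the best binary network on this architecture is at least as good as the best $b$-bit network. The output of any $b$-bit quantization-aware training algorithm can be binarized without changing a single prediction.

## 6 CONCLUSION

To first order, binary weights use memory as efficiently as $b$-bit weights, provided that layers may be added. For a single layer at bounded depth, the remaining price is $(2+o(1))\sqrt b$ bits per weight, and neither biases nor per-channel scales reduce it.

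These results are asymptotic, and we make no claim about practical widths. The second-order lower bound also has three limits: it concerns exact computation, one source layer, and a depth that is fixed as $b$ grows. We do not know whether depth growing with $b$ can lower the overhead, or whether the overheads of successive source layers must add up. For whole networks we have proved optimality only to first order.

## A TOOLS FROM COMBINATORICS - ANTI-CONCENTRATION AND GROWTH OF SUMSETS

In Lemmata 3 and 4, we fix $q\ge2$, $\delta\in(0,1)$ and a set $\Sigma$ of $q$ integers in $[-q,q]$.

**Lemma 3. (Anti-Concentration)** Let $m\ge m_0(q,\delta)$. Suppose that $X\subseteq\{\pm1\}^m$ and $Z\subseteq\Sigma^m$ satisfy

$$|Z|\ge q^{\zeta m},\qquad |X|\ge2^{(1-\zeta+\delta)m}$$

for some $\zeta$. Let $d_1,\dots,d_m$ be nonzero rationals and let $f:Z\to\mathbb Q$ be arbitrary. If $x\in X$ and $a\in Z$ are independent and uniform, then

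$$\mathbb P\Big(f(a)+\sum_u d_ux_ua_u=0\Big)\le m^{-1/4}.$$

*Proof.* Clear denominators, so that $f$ and the $d_u$ are integer-valued. Choose $\kappa\in(0,1/4)$ with $2\kappa+H(2\kappa)\le\delta/4$, where $H$ is the binary entropy. For $\theta\in[0,2\pi]$ and fixed $x$, put

$$F_u(a_{\le u})=\mathbb E\Big[\exp\Big(\mathrm i\theta\big(f(a)+\textstyle\sum_{v>u}d_vx_va_v\big)\Big)\,\Big|\,a_{\le u}\Big],\qquad s_u=\min_{1\le e\le2q}|\sin(\theta d_ue)|,$$

where $e$ ranges over integers. The function $F_u$ depends on $x$ only through $x_{>u}$. The probability to be bounded equals $\mathbb E_\theta\mathbb E_xF_0$, with $\theta$ uniform.

Write $p_c=\mathbb P(a_u=c\mid a_{<u})$. Call $u$ *balanced* for $a$ if the second largest $p_c$ is at least $\kappa/q$. In that case, let $c'$ be the most likely value other than $c$, with ties broken in a fixed way, so that $p_{c'}\ge\kappa/q$. With the convention $\arg0=0$, set

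$$\omega_c=\theta d_ux_u(c-c')+\arg F_u(a_{<u},c)-\arg F_u(a_{<u},c').$$

Call $u$ *good* for $(x,a)$ if it is balanced and $|\sin(\omega_{a_u}/2)|\ge s_u/2$.

Flipping $x_u$ changes $\omega_c/2$ by $\pm\theta d_u(c-c')$, and $|\sin(\alpha-\alpha')|\le|\sin\alpha|+|\sin\alpha'|$. Hence, given $a$ and $x_{>u}$, a balanced coordinate $u$ fails to be good for at most one value of $x_u$.

**Claim 1.** For every $x$ and $\theta$, we have $|F_0|^2\le\mathbb E_a\prod_{u\text{ good}}\big(1-\kappa s_u^2/(8q)\big)$.

Put $G_c=e^{\mathrm i\theta d_ux_uc}F_u(a_{<u},c)$, so that $F_{u-1}=\sum_cp_cG_c$. Then

$$|F_{u-1}|^2=\sum_cp_c|G_c|^2-\frac12\sum_{c,\tilde c}p_cp_{\tilde c}|G_c-G_{\tilde c}|^2 .$$

At an unbalanced coordinate, drop the second sum. At a balanced one, keep only the terms with $\tilde c=c'$, and use the planar inequality $|G_c-G_{c'}|\ge|G_c|\,|\sin(\omega_c/2)|$. Iterating over $u$ and using $|F_m|=1$ proves the claim.

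**Claim 2.** For every $\theta$, the pair $(x,a)$ has at least $2\kappa m$ good coordinates, except with probability at most $3e^{-c_1m}$, where $c_1=c_1(\delta)>0$.

Call $u$ a *deviation* if it is unbalanced and $a_u$ is not the most likely value. Given $a_{<u}$, this has probability at most $\kappa$. By Azuma's inequality, more than $2\kappa m$ deviations occur with probability at most $e^{-2\kappa^2m}$.

A vector $a$ can be decoded from left to right, given its set of deviations and the list of its symbols at balanced coordinates and deviations. So the number of $a$ with at most $2\kappa m$ deviations and fewer than $(\zeta-\delta/3)m$ balanced coordinates is at most

$$2^{H(2\kappa)m}q^{(\zeta-\delta/3+2\kappa)m}\le2^{-\delta m/12}|Z|.$$

Now fix $a$ with at least $(\zeta-\delta/3)m$ balanced coordinates. A vector $x$ can be decoded from right to left, given its set of good coordinates and its signs at the good and the unbalanced coordinates. So the number of $x$ with fewer than $2\kappa m$ good coordinates is at most

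$$2^{H(2\kappa)m}2^{(1-\zeta+\delta/3+2\kappa)m}\le2^{-\delta m/3}|X|.$$

This proves the claim.

Finally, $\mathbb P_\theta(s_u<m^{-1/3})\le2qm^{-1/3}$ for each $u$. By Markov's inequality, at most $\kappa m$ coordinates have $s_u<m^{-1/3}$, except for a set of $\theta$ of probability at most $2qm^{-1/3}/\kappa$. Outside that set, the two claims give

$$\mathbb E_x|F_0|^2\le3e^{-c_1m}+\exp\big(-\kappa^2m^{1/3}/(8q)\big).$$

Therefore $\mathbb E_\theta\mathbb E_x|F_0|\le m^{-1/4}$ for large $m$. □

**Lemma 4. (Large Fibers Are Rare)** Fix $K\ge1$, and let $n\ge n_0(q,\delta,K)$ and $n\le m\le Kn$. Let $D$ be an invertible rational diagonal matrix, $Y_0\in\mathbb Q^{m\times n}$, $z\in\mathbb Q^n$ and $\zeta\in[0,1]$. For uniform $Y\in\{\pm1\}^{m\times n}$,

$$\mathbb P\Big(\#\{a\in\Sigma^m:\ a^\top D(Y+Y_0)=z^\top\}\ge q^{\zeta m}\Big)\le2^{-(\zeta-\delta)nm}.$$

*Proof.* We may assume that $\zeta>\delta$. Reveal the columns of $Y$ in order, and let $Z_i$ be the set of $a\in\Sigma^m$ satisfying the first $i$ equations. On the event in question, $|Z_i|\ge q^{\zeta m}$ for every $i$.

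Call step $i$ *slow* if $|Z_{i-1}|\ge q^{\zeta m}$ and $|Z_i|>m^{-1/4}|Z_{i-1}|$. Since $|Z_0|=q^m$, on our event all but at most $4m\log q/\log m=o(n)$ steps are slow.

Given the earlier columns, let $X$ be the set of columns that make step $i$ slow. Lemma 3, applied with $\delta/2$ and $Z=Z_{i-1}$, forces $|X|<2^{(1-\zeta+\delta/2)m}$. A union bound over the set of slow steps bounds the probability by

$$2^n\,2^{-(\zeta-\delta/2)m(n-o(n))}\le2^{-(\zeta-\delta)nm}.\qquad\square$$

We write $s\mathcal E=\mathcal E+\dots+\mathcal E$ for the $s$-fold sumset.

**Lemma 5. (Growth of Sumsets)** Let $E\in\mathbb Z^N$ have independent coordinates, each taking every value with probability at most $p<1$. Let $\mathcal E\subset\mathbb Z^N$ be finite, with $\mathbb P(E\in\mathcal E)\ge2^{-KN}$. Then for all $s\ge1$,

$$|s\mathcal E|\ge s^{\left(1-\frac{K+1}{\log(1/p)}\right)N}.$$

*Proof.* Let $\mathcal E_c$ be the section of $\mathcal E$ with first coordinate $c$. We define when $\mathcal E$ *branches* on a set $\Gamma$ of coordinates by recursion:

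- If $N=0$, it branches on $\emptyset$ exactly when it is non-empty.
- If $1\notin\Gamma$, it branches on $\Gamma$ when some section does.
- If $1\in\Gamma$, it branches on $\Gamma$ when two different sections branch on $\Gamma\setminus\{1\}$.

We first show by induction on $N$ that

$$\mathbb P(E\in\mathcal E)\le\sum_{\Gamma:\ \mathcal E\text{ branches on }\Gamma}p^{N-|\Gamma|}.$$

Apply the hypothesis to each section, and collect the terms belonging to one set $\Gamma'\subseteq\{2,\dots,N\}$. If exactly one section branches on $\Gamma'$, they contribute at most $p^{N-|\Gamma'|}$, which is the term of $\Gamma'$. If several do, they contribute at most $p^{N-1-|\Gamma'|}$, which is the term of $\Gamma'\cup\{1\}$. This completes the induction.

There are at most $2^N$ terms. Hence $\mathcal E$ branches on some $\Gamma$ with $(N-|\Gamma|)\log(1/p)\le(K+1)N$.

Next, if $s$ sets all branch on $\Gamma$, their sum has at least $(s+1)^{|\Gamma|}$ elements. This is again an induction on $N$. If $1\notin\Gamma$, pass to one branching section of each set. If $1\in\Gamma$, choose two branching sections of each set. A sum of $s$ two-element sets of integers has at least $s+1$ values, and above each value lies a sum of $s$ sets that branch on $\Gamma\setminus\{1\}$. Taking all $s$ sets equal to $\mathcal E$ proves the lemma. □

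## B PROOF OF THEOREM 2

The *density* of a family of sign matrices, or of tuples of sign matrices, is its probability under independent uniform signs.

**Definition 4.** A matrix $R\in\mathbb Q^{m\times n}$ is *$(t,\varepsilon)$-compressible* if at least $(2t+1)^{(1-\varepsilon)m}$ vectors $a\in\{-t,\dots,t\}^m$ satisfy $a^\top R=0$.

**Lemma 6. (Storage Forces Relations)** Let $\eta,\varepsilon\in(0,1)$ and $b\ge b_1(\eta,\varepsilon)$. There is an integer $t=t(\eta,\varepsilon,b)$ with the following property. Let $P\in\mathbb Q^{n\times m'}$ have rank $n$, and let $R\in\mathbb Q^{m\times n}$, where

$$mm'\ge\eta bn^2,\qquad m\ge\eta\sqrt b\,n.$$

Suppose that $A\mapsto PAR$ maps a family $\mathcal A\subseteq\{\pm1\}^{m'\times m}$ of density at least $2^{-3\sqrt b\,n^2}$ injectively into $\mathcal T$. Then $R$ is $(t,\varepsilon)$-compressible.

*Proof.* Put $K=28/\eta^2$, and choose an integer $g$ with $\log g\ge8(K+1)/\varepsilon$. We take $b$ large in terms of $\eta$, $\varepsilon$ and $g$. Let

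$$n'=\lceil\eta n/4\rceil,\qquad N=n'm\ge\eta^2\sqrt b\,n^2/4 .$$

A *group* is a set of $n'$ linearly independent columns of $P$. Each column of $P$ corresponds to one row of $A$.

**Claim 3.** If $m'\ge2gn$, there are $g$ disjoint groups.

Remove groups greedily, and suppose that the process stops before $g$ are found. Then at most $m'/2$ columns have been removed, and the others span a space of dimension less than $\eta n/4$.

Fix the rows of $A$ corresponding to the removed columns at their most frequent value in $\mathcal A$. At least $2^{\eta bn^2/2-3\sqrt b\,n^2}$ members of $\mathcal A$ remain. For these, each column of $PAR$ lies in a fixed affine subspace of dimension less than $\eta n/4$. So they have at most $2^{\eta bn^2/4}$ images in $\mathcal T$. For large $b$, this contradicts injectivity, and the claim follows.

Let $E\in\mathbb Z^{n'\times m}$ have independent entries distributed as $\mathrm{Bin}(2g,1/2)-g$. Thus $2E$ is a sum of $g$ independent differences of two uniform sign matrices. Let $\mathcal T^*$ be the set of $n\times n$ integer matrices with entries of absolute value at most $g2^{b+1}$.

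**Claim 4.** For some group, with matrix $P_0\in\mathbb Q^{n\times n'}$, we have $\mathbb P(2P_0ER\in\mathcal T^*)\ge2^{-KN}$.

Suppose first that $m'<2gn$, so that $N\ge\eta^2bn^2/(8g)$. Take any group, and fix the other rows of $A$ so that the density of $\mathcal A$ does not decrease. For independent uniform sign matrices $A_0,A_0'$ on the rows of the group,

$$\mathbb P\big(P_0(A_0-A_0')R\in\mathcal T-\mathcal T\big)\ge2^{-6\sqrt b\,n^2}.$$

Adding $g$ independent copies gives the claim, since $6g\sqrt b\,n^2\le N$ for large $b$.

Now suppose that $m'\ge2gn$. Take disjoint groups $P_1,\dots,P_g$ and fix the other rows in the same way. The independent matrices $Z_i=P_i(A_i-A_i')R$ then satisfy

$$\mathbb P(Z_1+\dots+Z_g\in\mathcal T-\mathcal T)\ge2^{-6\sqrt b\,n^2}.$$

Each $Z_i$ is a difference of two independent copies of one random matrix, so its characteristic function $\varphi_i$ is non-negative.

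All these matrices lie in a lattice $d^{-1}\mathbb Z^{n\times n}$ for some integer $d$. On this lattice define

$$\psi(Z)=\frac{|\mathcal U\cap(\mathcal U+Z)|}{|\mathcal U|},\qquad\mathcal U=\{1,\dots,2^{b+1}\}^{n\times n}.$$

The function $\psi$ is at most $1$, vanishes outside $\mathcal T^*$, and is at least $2^{-n^2}$ on $\mathcal T-\mathcal T$. As a normalized autocorrelation, it is the Fourier transform of a probability measure $\mu$ on the dual torus. By the inequality of arithmetic and geometric means,

$$2^{-7\sqrt b\,n^2}\le\mathbb E\,\psi\Big(\sum_iZ_i\Big)=\int\prod_i\varphi_i\,\mathrm d\mu\le\max_i\int\varphi_i^{\,g}\,\mathrm d\mu=\max_i\mathbb E\,\psi(2P_iER).$$

Since $7\sqrt b\,n^2\le KN$, the claim follows.

To finish the proof, let $\mathcal E$ be the set of possible values of $E$ with $2P_0ER\in\mathcal T^*$. Each entry of $E$ takes every value with probability at most $g^{-1/2}$. By Lemma 5 and the choice of $g$,

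$$|s\mathcal E|\ge s^{(1-\varepsilon/4)N}.$$

The linear map $E\mapsto2P_0ER$ sends $s\mathcal E$ into $s\mathcal T^*$. For $s\ge g2^{b+3}$ and large $b$, we have $|s\mathcal T^*|\le s^{2n^2}\le s^{\varepsilon N/4}$. So some fiber has at least $s^{(1-\varepsilon/2)N}$ elements.

Subtract one element of this fiber from all of them, and put $t=2gs$. Since $P_0$ is injective, we obtain at least $s^{(1-\varepsilon/2)N}$ matrices $E\in\{-t,\dots,t\}^{n'\times m}$ with $ER=0$. The total number of such matrices is the $n'$-th power of the number of vectors counted in Definition 4. That number is therefore at least $s^{(1-\varepsilon/2)m}$, which exceeds $(2t+1)^{(1-\varepsilon)m}$ once $s$ is large in terms of $g$ and $\varepsilon$. □

**Lemma 7. (Pivot Inequality)** Let $x_j,y_j\ge0$ for $1\le j\le k$, and suppose that $\sum_{j\le p}x_j+\sum_{j\ge p}y_j\le w$ for every $p$. Then $\sum_jx_jy_j\le w^2/4$.

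*Proof.* Let $v$ be the largest of all these numbers. After reversing the order and exchanging $x$ with $y$ if necessary, we have $v=x_p$ for some $p$. Then

$$\sum_jx_jy_j\le v\Big(\sum_{j<p}x_j+\sum_{j\ge p}y_j\Big)\le v(w-v)\le w^2/4.\qquad\square$$

**Proof of Theorem 2(a).** Put $\varepsilon=\delta/20$ and $\eta=\delta/(8(k+1))$. Take $b$ large, take $t$ from Lemma 6, and then take $n$ large.

There are $2^{o(n^2)}$ shapes. So it suffices to show that each shape of size $S\le(b+(2-\delta)\sqrt b)n^2$ yields at most $2^{(b-1)n^2}$ nonsingular matrices in $\mathcal T$. Suppose that some shape yields more. We write the argument for depth $k$; smaller depths are handled identically.

Choose one tuple $(A_1,\dots,A_k)$ for each of these matrices. The chosen family has density at least $2^{-\Delta}$, where

$$0<\Delta:=S-(b-1)n^2\le\big((2-\delta)\sqrt b+1\big)n^2 .$$

The *$j$-th fiber* of a chosen tuple is the set of values of $A_j$ that give a chosen tuple when the other matrices are held fixed. Call a chosen tuple *typical* if each of its $k$ fibers has density at least $2^{-\Delta}/(2k)$. This threshold exceeds $2^{-3\sqrt b\,n^2}$. The atypical tuples have total density at most $2^{-\Delta-1}$, so the typical ones have density at least $2^{-\Delta-1}$.

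Define the prefixes and suffixes

$$R_j=D_jA_j\cdots D_1A_1D_0,\qquad P_j=D_kA_k\cdots A_{j+1}D_j,$$

so that $W=P_jA_jR_{j-1}$. For a chosen tuple, all of them have rank $n$.

Call an index $j$ *large* if $n_jn_{j-1}\ge\eta bn^2$. Call layer $j$ *wide* if $n_j\ge\eta\sqrt b\,n$. Since $\eta\sqrt b>1$, only hidden layers are wide. Apply Lemma 6 to the $j$-th fiber and to its transpose. For every typical tuple and every large $j$, we obtain:

(i) if layer $j-1$ is wide, then $R_{j-1}$ is $(t,\varepsilon)$-compressible;

(ii) if layer $j$ is wide, then $P_j^\top$ is $(t,\varepsilon)$-compressible.

We now bound the probability of these events for a uniformly random tuple. Condition on $A_1,\dots,A_{i-1}$, and suppose that $R_{i-1}$ has rank $n$. Select $n$ of its rows forming an invertible matrix $R^\circ$, and condition also on the columns of $A_i$ that multiply the other rows. Then

$$R_i=D_i(Y+Y_0)R^\circ,$$

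where $Y$ is a uniform sign matrix and $Y_0$ is fixed. The factor $R^\circ$ does not affect compressibility. Lemma 4, with $\Sigma=\{-t,\dots,t\}$, $K=3b$, $\zeta=1-\varepsilon$ and $\varepsilon$ in place of $\delta$, shows that $R_i$ is compressible with conditional probability at most $2^{-(1-2\varepsilon)nn_i}$. The same bound holds for $P_i^\top$ when the matrices are revealed from the output end.

Fix a pivot $p$. The events (i) with $j\le p$ depend only on $A_1,\dots,A_{p-1}$, and we reveal these in increasing order. The events (ii) with $j\ge p$ depend only on $A_{p+1},\dots,A_k$, and we reveal these in decreasing order. We include in each event the condition that the preceding prefix or suffix has rank $n$. The conditional bounds then multiply.

Put $x_j=n_{j-1}$ and $y_j=n_j$ for large $j$, and $x_j=y_j=0$ otherwise. Omitting the layers that are not wide removes at most $k+1$ terms, each less than $\eta\sqrt b\,n$. Comparing with the density of typical tuples gives

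$$\Delta+1\ge(1-2\varepsilon)\,n\Big(\sum_{j\le p}x_j+\sum_{j\ge p}y_j-(k+1)\eta\sqrt b\,n\Big).$$

By the choice of $\varepsilon$ and $\eta$, for large $b$ this implies

$$\sum_{j\le p}x_j+\sum_{j\ge p}y_j\le(2-\delta/2)\sqrt b\,n\qquad\text{for every }p.$$

Lemma 7 bounds the total size of the large matrices. Adding the others, we obtain

$$S\le(1-\delta/4)^2bn^2+k\eta bn^2\le(1-\delta/8)bn^2 .$$

For $b>8/\delta$, this contradicts $\Delta>0$. □

**Proof of Theorem 2(b).** Fix a shape $D_2XD_1YD_0$ with hidden width $m$, where $n\le m\le(1-\delta/2)bn$. Let $Q$ be the number of pairs of sign matrices $(X,Y)$ for which this product lies in $\mathcal T$. Put $\varepsilon=\delta/20$, and choose an integer $s$ with $(b+\log s)/s\le\varepsilon$.

Concatenating $s$ such pairs gives $Q^s$ pairs $(\bar X,\bar Y)$ of hidden width $\bar m=sm$. Their products lie in $s\mathcal T$, which has at most $(s2^b)^{n^2}$ elements. Let $\bar D$ be the diagonal matrix made of $s$ copies of $D_1$. For some matrix $Z$, the equation $\bar X\bar D\bar Y=Z$ therefore has at least $Q^s(s2^b)^{-n^2}$ solutions.

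Let $N_i(\bar Y)$ be the number of sign vectors that solve the $i$-th row of this equation. The number of solutions is

$$\sum_{\bar Y}\prod_{i=1}^nN_i(\bar Y)\le\max_i\sum_{\bar Y}N_i(\bar Y)^n .$$

By Lemma 4 with $\Sigma=\{\pm1\}$, at most $2^{(1+\varepsilon)n\bar m-en}$ matrices $\bar Y$ have $2^e\le N_i(\bar Y)<2^{e+1}$. Summing over $0\le e\le\bar m$ bounds the number of solutions by $(\bar m+1)2^{(1+\varepsilon)n\bar m+n}$. Hence

$$\log Q\le(1+2\varepsilon)nm+o(n^2)\le(1-2\delta/5)bn^2+o(n^2).$$

Multiplying by the $2^{o(n^2)}$ shapes completes the proof. □

The factor two in (b) is attained in the scaled model on bounded domains. Write $2W+J=\sum_{i<b}2^iB_i$ with sign matrices $B_i$. Then $4W=\mathbf 1v^\top-\sum_i2^i(J-2I)B_i$ for an integer vector $v$ with entries $O(2^bn)$. Expanding $v$ in binary gives hidden width $bn+O(b+\log n)$. Hidden biases keep all neurons active, and output biases cancel their effect.

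## C PROOF OF THEOREM 3

**Proof of Lemma 2.** Let $v$ be minimal with $\binom v\beta\ge n$. Since $\binom{3\beta}\beta<8^\beta\le n$, we have $v>3\beta$. Index the columns of $M$ by the subsets $y\subseteq[v]$ of size at most $\beta$. Minimality gives $\binom v\beta<nv/(v-\beta)$. For $j\le\beta$, the ratio $\binom v{j-1}/\binom vj$ is at most $\beta/(v-\beta)$. Therefore

$$n\le r\le\frac{nv}{v-2\beta}\le3n,$$

and $r/n\to1$ for fixed $\beta$.

Choose distinct $\beta$-element sets $\Omega_1,\dots,\Omega_n\subseteq[v]$. Put $M_{iy}=(-1)^{|y|}$ if $y\subseteq\Omega_i$, and $M_{iy}=0$ otherwise. To define column $i$ of $C_e$, choose a $\pm1$-valued function $\chi$ on the $2^\beta$ subsets of $\Omega_i$ whose values sum to $2^{e+1}$. Set

$$c(y)=(-1)^{|y\cap\Omega_i|}\,\chi(y\cap\Omega_i).$$

Then $(Mc)_i=2^{e+1}$. For $i'\ne i$, pick an element of $\Omega_{i'}\setminus\Omega_i$. Adding it to or removing it from $y\subseteq\Omega_{i'}$ reverses the sign of $M_{i'y}$ and leaves $c(y)$ unchanged. Hence $(Mc)_{i'}=0$. □

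We next describe the auxiliary layers. A neuron has *multiplicity* $\mu$ if the layer contains $\mu$ identical copies of it. By choosing the outgoing signs of the copies, a neuron of multiplicity $2\mu$ can be given any even outgoing weights in $[-2\mu,2\mu]$, including zero.

A *narrow step* is a map $y\mapsto\sigma(2Ty)$, where $T$ is an integer matrix with $O(n)$ rows and columns and $\sum_j\max_i|T_{ij}|=O(n)$. With multiplicities, a sequence of narrow steps is realized by binary layers of width $O(n)$. Each step doubles all values. Since $\sigma$ is positively homogeneous, we suppress such common factors and absorb them into $\lambda$.

A signed number $u$ is *stored* as the pair $\sigma(u),\sigma(-u)$. A bounded number of narrow steps can do any of the following, while keeping $O(n)$ other stored numbers:

- apply $\sigma$, or a matrix with $O(n)$ rows and bounded integer entries;
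- compute the norm $\|z\|_1$ of a stored vector;
- add $u\kappa$ to a stored vector, where $u$ is a stored number and $\kappa$ is a fixed integer vector with entries $n^{O(1)}$.

For the last operation, compute $u,nu,n^2u,\dots$ and expand the entries of $\kappa$ in base $n$.

Let $G$ be the sign matrix with rows $\mathbf 1^\top$ and $\mathbf 1^\top-2e_i^\top$ for all $i$, in the appropriate dimension. Differences of the entries of $Gz$ recover $2z$. The first layer of our network is $(\sigma(Gx),\sigma(-Gx))$, and the last is a narrow step without $\sigma$.

**Lemma 8. (Wide Block)** Let $A_j\in\{\pm1\}^{n_j\times n_{j-1}}$ for $j=1,2,3$, where $n_0,n_3=O(n)$ and all $n_j\le n^2$. Suppose that $z\in\mathbb R^{n_0}$ and $p$ other numbers are stored, where $1\le p=O(n)$. Then $A_3A_2A_1z$ can be computed, and the other numbers kept, by $O(1)$ binary layers of total size

$$\sum_{j=1}^3\big(n_j+O(p)\big)\big(n_{j-1}+O(p)\big)+O(n^2).$$

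*Proof.* Put $A_4=G$, $\nu=\|z\|_1$ and $\nu_j=n^{2j}\nu$. Use narrow steps to prepare a layer with two parts. Its *main* neurons have multiplicity one and hold $a_0=z+\nu\mathbf 1\ge0$. Its *side* neurons have multiplicity two and hold a vector $y\ge0$, consisting of the other stored pairs and $\nu_0,\dots,\nu_4$.

For $j=1,\dots,4$, the next layer holds

$$\text{main: }\ a_j=A_ja_{j-1}+2^j\nu_j\mathbf 1,\qquad\text{side: }\ s_j=\mathbf 1^\top a_{j-1}\ \text{ and }\ 2^jy+s_j\mathbf 1 .$$

Every weight leaving a main neuron is $\pm1$. Every weight leaving a side neuron is $0$ or $\pm2$, because

$$2^jy=2\big((2^{j-1}y+s_{j-1}\mathbf 1)-s_{j-1}\mathbf 1\big),\qquad s_0=0 .$$

So multiplicities one and two suffice in layers $0$ to $3$.

By induction, $0\le a_j\le2^{j+1}\nu_j$ in every coordinate, since the entries of $A_ja_{j-1}$ are bounded in absolute value by $n^2\,2^j\nu_{j-1}=2^j\nu_j$. Thus all pre-activations are non-negative and $\sigma$ acts as the identity.

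It follows that $a_4=GA_3A_2A_1z+\nu\kappa$ for an integer vector $\kappa$ that does not depend on $z$. The same induction with $z=0$ and $\nu=1$ gives $0\le\kappa\le32n^8$. Layer $4$ has $O(n)$ neurons, so we may give them bounded even multiplicities at a cost of $O(n^2)$ weights. Narrow steps now recover $y$, equalize the scales, subtract $\nu\kappa$ and undo $G$. □

All multiplicities can be set from worst-case bounds, so the architectures below do not depend on the source weights.

**Proof of Theorem 3(a).** Use the parameters of Algorithm 1. Then $\beta=g_1g_2=g^2-a^2$ lies in $[b,b+2a]$, where $a=O(b^{1/4})$, and $g_1+g_2\le2\sqrt b+2$.

Compute $z=M^\top x$ and $\mathbf 1^\top x$. Apply Lemma 8 to $C^{\rm in}$, $B$ and $C^{\rm out}$ with $p=1$. By (2),

$$8Wx=M\,C^{\rm out}BC^{\rm in}z+\big(4(2^\beta-1)-2^{b+2}\big)(\mathbf 1^\top x)\mathbf 1 .$$

Since $2^\beta\le n^{1/3}$, a bounded number of narrow steps completes the computation. For fixed $b$ we have $r/n\to1$. So for large $n$ the size is $(g_1g_2+g_1+g_2+O(1))n^2$, and the depth is an absolute constant $k_0$. □

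**Proof of Theorem 3(b).** Put

$$g_0=\Big\lfloor\sqrt{(\log n)/3}\Big\rfloor,\qquad h=\lceil b/g_0^2\rceil,\qquad g=\big\lceil\sqrt{b/h}\,\big\rceil\le g_0,\qquad\beta=g^2 .$$

Then $8^\beta\le n$ and $h\beta\ge b$. Expanding $W+2^{b-1}J$ and $2^{b-1}$ in base $2^\beta$ gives

$$W=\sum_{i<h}2^{\beta i}(V_i-c_iJ),$$

where the $c_i$ and the entries of the $V_i$ lie in $\{0,\dots,2^\beta-1\}$.

Start from $u=0$, and for $i=h-1,\dots,0$ perform

$$u\leftarrow2^\beta u+8(V_i-c_iJ)x .$$

The term $2^\beta u=MC_{\beta-1}u$ takes two narrow steps. The other term comes from (2) with $g_1=g_2=g$ and from Lemma 8 with $p=O(n)$. Each round has depth $O(1)$ and size $(g^2+O(g))n^2$, and at the end $u=8Wx$. Since $h\le b$,

$$h\big(g^2+O(g)\big)=b+O(\sqrt{bh})=b+O\big(\sqrt b+b/\sqrt{\log n}\big).$$

Repeat this for $W_1,\dots,W_L$, applying $\sigma$ between them. Every matrix used is explicit and computable in polynomial time. □

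**Proof of Theorem 3(c).** An architecture of size $S$ computes at most $2^S$ functions, so it suffices to exhibit many distinct $b$-bit networks. Let $m=n-2$ and $q=2^b-1\ge3$. Consider invertible $m\times m$ integer matrices $U$ with entries of absolute value less than $2^{b-1}$ and with $U\mathbf 1=\mathbf 1$.

We first count these matrices. Among sums of $m-1$ such entries, zero is the most frequent value, by symmetry and unimodality. Appending the entry $1$ shows that at least $q^{m-2}/m$ rows have sum one. A subspace of dimension $j$ contains at most $q^j$ rows. Hence each of the first $m-O(\log m)$ rows can be chosen, linearly independent of the earlier ones, in at least $q^{m-2}/(2m)$ ways. Unit vectors complete the matrix. So there are at least $q^{(1-O(\log n/n))n^2}$ such matrices.

Given $U_1,\dots,U_L$ of this kind, let $W_l\in\mathcal T$ be the matrix of the map

$$(x,\tau,c)\mapsto(U_lx-\tau\mathbf 1,\ \tau,\ c+\mathbf 1^\top x),\qquad x\in\mathbb R^m,\quad\tau,c\in\mathbb R.$$

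Take the input with $\tau=c=1$ and $x$ near $l\mathbf 1$, and write $x_j$ for the first block after layer $j$. For $j<l$, the vector $x_j$ is near $(l-j)\mathbf 1$, so it is positive. Thus $x_{l-1}$ is an invertible affine function of $x$, determined by $U_1,\dots,U_{l-1}$. For $l<j<L$, we have $x_j=0$.

If $l<L$, the last output coordinate is an affine function of $x_{l-1}$ plus $\mathbf 1^\top\sigma(U_lx_{l-1}-\mathbf 1)$. Its points of non-differentiability form the hyperplanes $u^\top x_{l-1}=1$, one for each row $u^\top$ of $U_l$. So the network function and $U_1,\dots,U_{l-1}$ determine $U_l$ up to the order of its rows. If $l=L$, the first output block $U_Lx_{L-1}-\mathbf 1$ determines $U_L$.

Each function therefore arises from at most $(m!)^L$ tuples. Since $\log m!=O(n\log n)$, we conclude that $S\ge(1-O(\log n/n))\,Ln^2\log q$. □
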